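\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\title{Shared Caches that Evict without Telling the Server:\\ Exact Delivery Times for the Standard Uncoded Placements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded delivery relies on the server knowing what every cache holds. Peter and Rajan noticed that online coded caching loses this knowledge when caches break eviction ties on their own, and they restored it by imposing a common ordering of the files. We ask what it costs to do without the knowledge. In a shared cache network, each cache may have lost its share of some files, and some further symbols, and the server knows only upper bounds on the two numbers. One broadcast must satisfy all users and repair the caches' shares of the requested files. We find the exact worst-case delivery time for the standard decentralized and centralized placements and every association profile. We assume large files over a large field, at least as many files as users, and loss bounds that are equal or ordered like the cache loads. For equal bounds, dropping the repair requirement saves nothing for linear schemes, and nothing for any scheme if only whole files are lost. It follows that private tie-breaking has the same worst-case delivery time as a common ordering. Scattered losses are more expensive: with $K$ dedicated decentralized caches, each losing a fixed positive amount, the optimal time with repair grows as $\log K$. The scheme is based on multivariate interpolation, and it also yields optimal correction of errors in the caches and on the link.
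\end{abstract}

\section{Introduction}
A coded caching system fills its caches before the demands are known, and later serves many users with each transmission \cite{man}. The caches may be filled independently at random \cite{dec}, may be shared by several users \cite{pue}, and may be refreshed as the popular files change \cite{online}. In all these settings, a user removes interference with cached symbols that the server believes it to have.

Peter and Rajan \cite{pr} combined the three settings and found the optimal delivery time for distinct demands. They also pointed out a gap in the least recently sent (LRS) eviction rule of \cite{online}. Several files may be equally old. If the caches choose among them privately, the next coded delivery can fail. Their remedy is an ordering of the files common to all caches.

This raises a question. Is the agreement needed by the network, or only by that delivery algorithm? More generally, what is the optimal delivery time when every cache has lost something and the server does not know what? We answer this for losses of whole files, of arbitrary symbols, and of both together.

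\subsection{Related Work}
The closest result is \cite[Theorem 2]{pr}, where the same files are absent from all caches and the server knows which. The error correcting schemes of \cite{pr,karat}, built on \cite{dsc}, protect the link and assume intact caches.

Index coding with side information unknown to the sender was studied in \cite{blind}. Kim and No \cite{kimno} gave a decodability criterion and a min-rank description for linear index codes with erroneous side information. Ghosh, Krishnan and Natarajan \cite{gkn} studied blind updates, where the cached parts of one file are corrected and there are no demands. For the centralized placement, their schemes are asymptotically optimal among linear schemes for sparse changes, and order optimal for dense changes. We know of no earlier determination of the delivery time under unreported losses.

Our first converse adapts the acyclic set argument of \cite{wtp,pue,pr}. The scheme uses the rounds of \cite{pue} and the interpolation lattices of Chung and Yao \cite{cy}. Two special cases are close to known codes. For dedicated caches that lose equally many whole files, our delivery time can also be reached by combining MDS parities with linear function retrieval \cite{lfr}. When each symbol is cached once, our code resembles the minimum bandwidth regenerating codes of \cite{rsk}.

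\subsection{Contributions}
For the two standard placements, large files over a large field, and at least as many files as users, we prove the following.
\begin{itemize}
\item The optimal time for delivery with repair has a closed form whenever the loss bounds are equal or ordered like the loads. The converse covers nonlinear schemes (Theorem \ref{t1}).
\item For equal bounds, the same time is optimal without repair. This holds among all schemes for whole-file losses, and among linear schemes in general (Theorem \ref{t2}).
\item Decentralized LRS caching can run with arbitrary private tie-breaking, with no increase in the worst-case time of a slot (Theorem \ref{t3}).
\item Theorems \ref{t1} and \ref{t2} extend to undetected errors in the caches and on the link (Theorem \ref{t4}).
\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$, and put $\binom nk=0$ for $n<k$. The standard bilinear product is $\langle\cdot,\cdot\rangle$. A \emph{form} is a homogeneous polynomial.

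\subsection{Paper Outline}
Sections \ref{model} and \ref{prelim} give the model and the tools, and Section \ref{main} states the main result. The scheme is in Section \ref{scheme} and the converses are in Section \ref{conv}. Sections \ref{onl} and \ref{err} treat online caching and errors. Section \ref{ex} contains examples.

\section{System Model}\label{model}
A server has $N$ files, each of $F$ symbols from a finite field $\F$. It broadcasts to $K\le N$ users and $\Lambda$ caches, each of size $M$ files. There are four phases.

\textit{a) Placement phase:} Let $W^i_S$ be the part of file $W^i$ assigned to exactly the caches in $S\subseteq[\Lambda]$. Let $\pi_j$ be the fraction of a file assigned to none of $j$ given caches, and put $w_j=\pi_{j-1}-\pi_j$. We consider two placements, both known to the server.
\begin{itemize}
\item \emph{Decentralized} \cite{dec,pr}. With $q=M/N\in(0,1)$ and $p=1-q$, we have $|W^i_S|=q^{|S|}p^{\Lambda-|S|}F+o(F)$. Thus $\pi_j=p^j$ and $w_j=qp^{j-1}$.
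\item \emph{Centralized} \cite{man,pue}. With $t=\Lambda M/N\in[\Lambda]$, each file is split equally among the sets of size $t$. Thus $\pi_j=\binom{\Lambda-j}{t}/\binom\Lambda t$ and $w_j=\binom{\Lambda-j}{t-1}/\binom\Lambda t$.
\end{itemize}

\textit{b) User-to-cache association phase:} Cache $j$ serves $\cL_j$ users, where $\cL_1\ge\dots\ge\cL_\Lambda\ge0$. The users are numbered cache by cache, and $c(u)$ is the cache of user $u$. Put $K_j=\cL_j+\dots+\cL_\Lambda$. Deleting the last $e$ users from the profile $\cL$ leaves a profile denoted by $\cL^{(e)}$.

\textit{c) Loss phase:} Among the files that will be requested, cache $\lambda$ loses its whole share of at most $e_\lambda$ files, and at most $B_\lambda=\lfloor b_\lambda F\rfloor$ further symbols. The losses are arbitrary and may differ between caches. A cache and its users know what it has lost. The server knows only the \emph{budgets} $e_\lambda\in\{0,\dots,K\}$ and $b_\lambda\ge0$. Losses in other files play no role.

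\textit{d) Delivery phase:} User $u$ requests $W^{d_u}$, and the server broadcasts a string over $\F$. For every library and every admissible loss, each user must recover its file from the broadcast and what remains in its cache. In delivery \emph{with repair}, each cache must also recover its assigned share of every requested file. This is what the cache update of the LRS rule requires.

\textit{Performance measure:} The delivery time is the broadcast length divided by $F$, for the worst demand. We seek its least limiting value as $F\to\infty$, allowing the field to grow with $F$. Terms of order $o(F)$ are omitted. A scheme is \emph{linear} if its broadcast is an $\F$-linear function of the library.

Without losses, the optimal time is
\begin{equation}
T_0(\cL)=\sum_{j=1}^\Lambda\cL_j\pi_j .
\end{equation}
This is the result of \cite{pue} for the centralized placement. For the decentralized placement it is \cite[Theorem 1]{pr}, summed by the binomial theorem. Since $\pi_i+w_1+\dots+w_i=1$, we also have
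\begin{equation}\label{id}
K=T_0(\cL)+\sum_{j=1}^\Lambda K_jw_j .
\end{equation}

\section{Preliminaries}\label{prelim}
\subsection{Interpolation on an Arrangement of Hyperplanes}
Linear forms in $t+1$ variables are in \emph{general position} if any $t+1$ or fewer of them are independent.

\begin{lem}[Chung and Yao \cite{cy}]\label{cy}
Let $\ell_1,\dots,\ell_n$ be in general position, with $n\ge t\ge1$. For each $t$-subset $S$ of $[n]$, fix a nonzero common zero $y_S$ of the forms $\ell_\lambda$, $\lambda\in S$. Let $f$ be a form of degree $n-t$. If $f(y_S)=0$ for all $S$, then $f=0$. If $f(y_S)=0$ for all $S\ni\lambda$, then $\ell_\lambda$ divides $f$.
\end{lem}
\begin{proof}
The product $P_S=\prod_{\mu\notin S}\ell_\mu$ is nonzero at $y_S$ and zero at every other $y_{S'}$. The forms of degree $n-t$ have dimension $\binom nt$, so these products are a basis. Both claims follow from $f=\sum_S f(y_S)P_S/P_S(y_S)$.
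\end{proof}

\subsection{Splitting Users into Rounds}
\begin{lem}\label{gr}
For $r\in[\cL_1]$, let $m_r$ be the number of caches with at least $r$ users in $\cL^{(e)}$. Every set $X$ of $K-e$ users has a partition into sets $X_r$ with $|X_r|=m_r$, such that the users of each $X_r$ are at distinct caches.
\end{lem}
\begin{proof}
Let $x_\lambda$ count the users of $X$ at cache $\lambda$, so $\sum_\lambda x_\lambda=\sum_r m_r$. By the Gale--Ryser theorem \cite{ryser}, a zero-one matrix with row sums $x_\lambda$ and column sums $m_r$ exists if, for each $i$, any $i$ row sums total at most $\sum_r\min(i,m_r)$. Here they total at most
\[
\min(K-e,\cL_1+\dots+\cL_i)=\cL^{(e)}_1+\dots+\cL^{(e)}_i=\sum_r\min(i,m_r).
\]
Assign the users of $X$ at cache $\lambda$ to the ones in row $\lambda$.
\end{proof}

\subsection{Generic Choices}
Suppose that finitely many matrices depend polynomially on common parameters, and that each has full column rank for some value of the parameters. If the field is large compared with the number, sizes and degrees of the matrices, one value works for all of them. Indeed, choose a nonzero maximal minor of each and avoid the zeros of their product. We call such a value \emph{generic}.

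\section{Main Result}\label{main}
\begin{thm}\label{t1}
Consider either placement in the model of Section \ref{model}, so that $N\ge K$ and the files and field are large. Let $e_1\ge\dots\ge e_\Lambda$ and $b_1\ge\dots\ge b_\Lambda$. The optimal worst-case time for delivery with repair is
\begin{equation}\label{eq:main}
T^*=K-\sum_{j=1}^{\Lambda}\big[(K_j-e_j)\,w_j-b_j\big]^+ .
\end{equation}
It is achieved by linear schemes.
\end{thm}
\begin{proof}
See Section \ref{scheme} for the scheme and Section \ref{conv}.A for the converse.
\end{proof}

A user only wants its own file, so one might expect to save time by leaving the caches unrepaired.

\begin{thm}\label{t2}
In the same setting, let $e_\lambda=e$ and $b_\lambda=b$ for all $\lambda$. Then
\begin{equation}\label{eq:eq}
T^*=e+\min_{0\le k\le\Lambda}\Big(kb+\sum_{j=1}^\Lambda\cL^{(e)}_j\,\pi_{\min(j,k)}\Big).
\end{equation}
If repair is not required, this time is still optimal among linear schemes. For $b=0$ it is still optimal among all schemes.
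\end{thm}
\begin{proof}
The Appendix derives \eqref{eq:eq} from \eqref{eq:main}. The converses are in Sections \ref{conv}.B and \ref{conv}.C.
\end{proof}

The next two corollaries are proved in the Appendix.

\begin{cor}\label{c1}
If each cache may lose any $e$ files and nothing else, the optimal time, with or without repair, is
\begin{equation}\label{eq:files}
e+T_0(\cL^{(e)}).
\end{equation}
When $\Lambda M/N\in[\Lambda]$, no uncoded placement improves on the centralized value of \eqref{eq:files} in the worst case over associations with profile $\cL$.
\end{cor}

The value \eqref{eq:files} is the one in \cite[Theorem 2]{pr} when all caches are known to lack the files of the last $e$ users. So one broadcast of that length handles all patterns of $e$ evictions at once.

\begin{cor}\label{c2}
Take the decentralized placement with $\Lambda=K$, one user per cache, and equal budgets. For fixed $q$, $e$ and $b>0$,
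\[
T^*=b\log_{1/p}K+O(1)\qquad(K\to\infty).
\]
For $b=0$, we have $T^*\le e+p/q$ for every $K$.
\end{cor}

\section{Delivery Scheme}\label{scheme}
We first take distinct demands, with user $u$ requesting $W^u$. We also take the centralized placement on $n\ge\Lambda$ caches, of which only the first $\Lambda$ take part. Each file has $\binom nt$ subfiles of $\sigma$ symbols. Put $D=n-t$.

We construct a linear code $\cC\subseteq\F^{KF}$ with the following property.
\begin{quote}
(P) If a codeword vanishes on the symbols that remain in cache $\lambda$ after an admissible loss, then it vanishes on all symbols assigned to that cache and on the files of its users.
\end{quote}
The server broadcasts the syndrome of $(W^1,\dots,W^K)$ with respect to $\cC$, which has $KF-\dim\cC$ symbols. Two libraries with the same syndrome differ by a codeword. Hence (P) guarantees both delivery and repair.

The idea is to attach a hyperplane to each cache and to let a codeword be a vector of polynomials. A user's file is read from the restriction of this vector to the hyperplane of its cache. Another cache stores the part of that file lying where the two hyperplanes meet. Extra vanishing conditions take the place of whatever has been lost.

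\subsection{Construction of the Code}
All forms are in $t+1$ variables. Choose linear forms $a_1,\dots,a_n,g_1,\dots,g_n$, and put
\[
\ell_{\mu\lambda}=a_\lambda-a_\mu\quad(\lambda\ne\mu),\qquad \ell_{\mu\mu}=a_\mu .
\]
For fixed $\mu$, the map from $(a_\lambda)_\lambda$ to $(\ell_{\mu\lambda})_\lambda$ is invertible. So a generic choice puts $\ell_{\mu1},\dots,\ell_{\mu n},g_1,\dots,g_n$ in general position for every $\mu$. Let $y_{\mu,S}$ be the points of Lemma \ref{cy} for $\ell_{\mu1},\dots,\ell_{\mu n}$. Choose also $v_1,\dots,v_{2n}\in\F^t$ such that any $t$ of them are independent.

An \emph{array} of degree $d$ is a family $f=(f_{r,i})$, with $r\in[\cL_1]$ and $i\in[\sigma]$, in which each $f_{r,i}$ is a vector of $t$ forms of degree $d$. Let $m_{r,j}$ be the number $m_r$ of Lemma \ref{gr} for $e=e_j$. For $j\in[\Lambda]$, let $\cM_j(d)$ be the space of arrays of degree $d$ such that
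\begin{align}
&g_l \text{ divides } \langle v_{n+l},f_{r,i}\rangle &&\text{for all } r,i \text{ and } l\le n-m_{r,j},\label{div}\\
&\langle z_l,f(\xi_l)\rangle=0&&\text{for all } l\le B_j.\label{van}
\end{align}
The points $\xi_l\in\F^{t+1}$ and vectors $z_l\in\F^{t\sigma\cL_1}$ are chosen in Lemma \ref{key}. Both conditions survive multiplication of $f$ by a form. Since the budgets do not increase with $j$, we have $\cM_1(d)\subseteq\dots\subseteq\cM_\Lambda(d)$.

Put $J=\min(\Lambda,D+1)$. A codeword is specified by arrays $f^{(j)}\in\cM_j(D-j+1)$, one for each $j\in[J]$. With a new variable $s$, define
\begin{equation}\label{newton}
\Omega(s)=\sum_{j=1}^{J}f^{(j)}\prod_{\mu<j}(s-a_\mu),\qquad \Omega^\lambda=\Omega(a_\lambda).
\end{equation}
The terms with $j>\lambda$ vanish at $s=a_\lambda$. Therefore, for $\lambda,\mu\in[\Lambda]$,
\begin{equation}\label{two}
\Omega^\lambda\in\cM_\lambda(D),\qquad \Omega^\lambda\equiv\Omega^\mu \pmod{\ell_{\mu\lambda}} .
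\end{equation}
Symbol $i$ of subfile $S$ of file $u$ in the codeword is
\begin{equation}\label{cw}
\sum_{r}\beta_{u,r}\,\big\langle v_{c(u)},\,\Omega^{c(u)}_{r,i}(y_{c(u),S})\big\rangle ,
\end{equation}
where the scalars $\beta_{u,r}$ are also chosen in Lemma \ref{key}. These words form $\cC$.

\subsection{Decoding Procedure}
For an array $f$ of degree $D$, let $\Phi_\lambda(f)$ be the list of values
\[
\sum_r\beta_{u,r}\big\langle v_{c(u)},f_{r,i}(y_{c(u),S})\big\rangle,\qquad u\in[K],\ i\in[\sigma],\ S\ni\lambda .
\]
Its entries are indexed by the symbols assigned to cache $\lambda$. If $\lambda\in S$, then $\ell_{c(u)\lambda}$ vanishes at $y_{c(u),S}$. By \eqref{two}, the part of a codeword assigned to cache $\lambda$ is therefore $\Phi_\lambda(\Omega^\lambda)$.

\begin{lem}\label{key}
Over a large field, $\beta$, $\xi$ and $z$ can be chosen so that the following holds for every $\lambda\in[\Lambda]$. If $f\in\cM_\lambda(D)$ and $\Phi_\lambda(f)$ vanishes outside an admissible loss of cache $\lambda$, then $f=0$.
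\end{lem}
\begin{proof}
Let $V_\lambda$ be the space of arrays of degree $D$ that satisfy \eqref{div} with $j=\lambda$. For a set $X$ of $K-e_\lambda$ users, let $\Phi_{\lambda,X}$ be the part of $\Phi_\lambda$ that belongs to their files.

We first show that $\Phi_{\lambda,X}$ is injective on $V_\lambda$ for some $\beta$. Partition $X$ by Lemma \ref{gr}. Take $\beta_{u,r}=1$ if $u\in X_r$, and $\beta_{u,r}=0$ otherwise. Suppose that $f\in V_\lambda$ and $\Phi_{\lambda,X}(f)=0$, and fix $r$ and $i$. If $\mu$ is the cache of a user in $X_r$, the form $\langle v_\mu,f_{r,i}\rangle$ vanishes at $y_{\mu,S}$ for all $S\ni\lambda$. By Lemma \ref{cy} it is divisible by $\ell_{\mu\lambda}=\pm\ell_{\lambda\mu}$. This gives $m_{r,\lambda}$ divisibility relations, and \eqref{div} gives $n-m_{r,\lambda}$ more.

The $n$ divisors are distinct members of $\ell_{\lambda1},\dots,\ell_{\lambda n},g_1,\dots,g_n$, so they are in general position. Each comes with a different one of the vectors $v_1,\dots,v_{2n}$. At a common zero of $t$ divisors, the value of $f_{r,i}$ is orthogonal to $t$ independent vectors, and hence is zero. Lemma \ref{cy}, applied to these $n$ divisors, gives $f_{r,i}=0$. This proves injectivity. Now fix a generic $\beta$, which works for all pairs $(\lambda,X)$.

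Next fix $\lambda$, $X$ and a set $E$ of at most $B_\lambda$ symbols. By injectivity, the arrays $f\in V_\lambda$ with $\Phi_{\lambda,X}(f)$ supported in $E$ form a space of dimension at most $B_\lambda$. When $|\F|>D$, every nonzero array has $\langle z,f(\xi)\rangle\ne0$ for some $(\xi,z)$. So the $B_\lambda$ conditions \eqref{van} can be chosen one at a time to reduce this space to zero. A generic choice does so for all triples $(\lambda,X,E)$.
\end{proof}

Now suppose that a codeword vanishes on what remains in cache $\lambda$. Lemma \ref{key} and \eqref{two} give $\Omega^\lambda=0$. Then $\Phi_\lambda(\Omega^\lambda)=0$, and \eqref{cw} vanishes whenever $c(u)=\lambda$. This proves (P). A cache or user decodes by taking any solution of the syndrome equations that agrees with the remaining symbols.

\subsection{Delivery Time Calculation}
If a codeword is zero, then $\Omega^\lambda=0$ for all $\lambda\in[\Lambda]$. Substituting $s=a_1,a_2,\dots$ in \eqref{newton} shows in turn that every $f^{(j)}$ is zero. Hence
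\[
\dim\cC=\sum_{j=1}^J\dim\cM_j(D-j+1).
\]
A vector of $t$ forms of degree $D-j+1$ has
\[
t\binom{n-j+1}{t}=(n-j+1)\binom{n-j}{t-1}
\]
coefficients. Each relation in \eqref{div} says that a form vanishes on a hyperplane, which is $\binom{n-j}{t-1}$ linear conditions. Thus each $f_{r,i}$ ranges over a space of dimension at least $[m_{r,j}-j+1]^+\binom{n-j}{t-1}$.

The sum $\sum_r[m_{r,j}-j+1]^+$ counts the users of $\cL^{(e_j)}$ at caches $j,\dots,\Lambda$, so it equals $[K_j-e_j]^+$. Finally, \eqref{van} imposes $B_j$ conditions. We obtain
\begin{equation}\label{dim}
\dim\cC\ \ge\ \sum_{j=1}^\Lambda\Big[\sigma(K_j-e_j)\binom{n-j}{t-1}-B_j\Big]^+ ,
\end{equation}
where the terms with $j>J$ are zero. For $n=\Lambda$, the time $K-\dim\cC/F$ is at most \eqref{eq:main}. File sizes not divisible by $\binom nt$ are handled by padding.

\subsection{Decentralized Placement}
Let $n\to\infty$ with $t=\lfloor qn\rfloor$. In the centralized placement on $n$ caches, the fraction of a file whose holders among the first $\Lambda$ caches are exactly $S$ is
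\[
\binom{n-\Lambda}{t-|S|}\Big/\binom nt\ \longrightarrow\ q^{|S|}p^{\Lambda-|S|}.
\]
Fix $\varepsilon>0$, take $n$ large, and then take $F$ large. Append known zeros to each decentralized subfile so that these fractions hold exactly, with a new file size $\sigma\binom nt\le(1+\varepsilon)F$. Split the padded $W^u_S$ equally among the $t$-sets $S'\subseteq[n]$ with $S'\cap[\Lambda]=S$.

The real caches are now the first $\Lambda$ caches of a centralized placement, so the code above applies. Since $\binom{n-j}{t-1}/\binom nt\to qp^{j-1}$, the bound \eqref{dim} yields \eqref{eq:main} as $\varepsilon\to0$ and $n\to\infty$.

\subsection{For Non-distinct Demands}
The server applies the same code to $(\gamma_uW^{d_u})_{u\in[K]}$, for nonzero scalars $\gamma_u$. One lost symbol may now occur in several of these $K$ files, so repair must be checked again.

Let $G$ be a parity check matrix of $\Phi_\lambda(\cM_\lambda(D))$. By Lemma \ref{key}, its columns on any admissible loss are independent. In the checks given by $G$, position $x$ of the true file $W^i$ has the column $\sum_{u:d_u=i}\gamma_uG_{u,x}$. Suppose that $\gamma$ is $1$ on one user for each requested file and $0$ elsewhere. Then the columns of an admissible loss of true symbols are columns of $G$ on an admissible loss, so they are independent. They remain independent for a generic $\gamma$ with nonzero entries, for all caches and losses at once.

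Hence two libraries with the same broadcast and the same remaining symbols agree on cache $\lambda$'s whole share of the requested files. By (P), they agree on the files of its users. So \eqref{eq:main} is achievable for every demand.

\section{Converse}\label{conv}
Let user $u$ request $W^u$, and fix all other files to zero.

\subsection{Delivery with Repair}
Let $O_j$ be the symbols of the files requested at cache $j$ that are assigned to none of the caches $1,\dots,j$. Let $Q_j$ be the symbols of the files requested at caches $j,\dots,\Lambda$ that are assigned to cache $j$ and to no earlier cache. These $2\Lambda$ sets are disjoint, with $|O_j|=\cL_j\pi_jF$ and $|Q_j|=K_jw_jF$.

Let cache $j$ lose the last $e_j$ files and as many further symbols of $Q_j$ as its budget allows. Its lost symbols in $Q_j$ form a set $E_j$ with
\[
|E_j|=\big(K_jw_j-[(K_j-e_j)w_j-b_j]^+\big)F .
\]
Put $H=\bigcup_j(O_j\cup E_j)$. By \eqref{id}, $|H|/F$ equals \eqref{eq:main}.

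Take two libraries supported in $H$ that have the same broadcast. Suppose that they agree on $O_i\cup E_i$ for all $i<j$. After its loss, cache $j$ holds no symbol of $O_i\cup E_i$ with $i\ge j$, so it cannot tell the libraries apart. Its users recover $O_j$ and it repairs $E_j$, so the libraries agree on these sets too. By induction they are equal. The broadcast therefore takes at least $|\F|^{|H|}$ values. This completes the proof of Theorem \ref{t1}.

\subsection{Whole-File Losses without Repair}
Let all caches lose the last $e$ files. Let $H$ consist of these files and the sets $O_j$, so that $|H|=(e+T_0(\cL^{(e)}))F$. Every symbol of $H$ that remains in cache $j$ belongs to a file requested at an earlier cache. The same induction shows that the broadcast determines any library supported in $H$, and it now uses only the users' demands.

\subsection{Linear Schemes without Repair}
Write the broadcast as $\sum_xW_xh_x$, with one column $h_x$ for each symbol $x$, and put $B=\lfloor bF\rfloor$. Decoding requires the following.
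\begin{quote}
($*$) Suppose that a cache lacks the symbols in $Z$ after an admissible loss, and that one of its users wants $x\in Z$. Then $h_x$ is outside the span of the other columns of $Z$.
\end{quote}
Otherwise two libraries that differ at $x$ would look the same to that user.

Let all caches lose the last $e$ files. By ($*$), the $eF$ columns of these files are independent. For a set $\Gamma$ of symbols of the other $K-e$ files, let $\rho(\Gamma)$ be the rank of its columns modulo those $eF$ columns.

We build sets $\cA_j\subseteq[j]$, starting from $\cA_0=\emptyset$. Among the $K-e$ files, let $\Gamma_j$ be the symbols that are wanted at caches $j,\dots,\Lambda$ and assigned to no cache in $\cA_{j-1}$. The broadcast has length at least $eF+\rho(\Gamma_1)$. At step $j$, let $\Gamma^\circ$ be the part of $\Gamma_j$ not assigned to cache $j$.

\textit{Case I: $\rho(\Gamma_j)-\rho(\Gamma^\circ)\ge B$.} Put $\cA_j=\cA_{j-1}\cup\{j\}$. Then $\Gamma_{j+1}$ is obtained from $\Gamma^\circ$ by deleting the symbols wanted at cache $j$. By ($*$), each deletion lowers the rank by one.

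\textit{Case II: $\rho(\Gamma_j)-\rho(\Gamma^\circ)\le B-1$.} Put $\cA_j=\cA_{j-1}$. Then $\Gamma_{j+1}$ is obtained from $\Gamma_j$ by deleting the symbols wanted at cache $j$. We claim that each such symbol $x$ has $\rho(\Gamma_j\setminus\{x\})<\rho(\Gamma_j)$, so that again each deletion lowers the rank by one.

If not, extend $\Gamma^\circ\setminus\{x\}$ to a set of rank $\rho(\Gamma_j)$ by adding a set $E\subseteq\Gamma_j\setminus(\Gamma^\circ\cup\{x\})$ of size $\rho(\Gamma_j)-\rho(\Gamma^\circ\setminus\{x\})$. This size is at most $B$ if $x\in\Gamma^\circ$, and at most $B-1$ otherwise. In either case, an admissible loss leaves cache $j$ without $\Gamma^\circ\cup E\cup\{x\}$ and the last $e$ files. The column $h_x$ is in the span of the other missing columns, which contradicts ($*$).

With $k_j=|\cA_j|$, both cases give
\[
\rho(\Gamma_j)\ \ge\ \rho(\Gamma_{j+1})+(k_j-k_{j-1})B+\cL^{(e)}_j\pi_{k_j}F .
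\]
Sum over $j$ and put $k=k_\Lambda$. Since $k_j\le\min(j,k)$ and $\pi$ is nonincreasing, the delivery time is at least $e+kb+\sum_j\cL^{(e)}_j\pi_{\min(j,k)}$. This completes the proof of Theorem \ref{t2}.

\section{Online Coded Caching without an Ordering of Files}\label{onl}
As in \cite{online,pr}, each cache keeps a fraction $q=M/N'\in(0,1)$ of each of $N'\ge K$ files, and all caches start with the same files. For each cache and file, the positions to be kept are drawn at random from a seed known to the server.

The \emph{stamp} of a file is the last slot in which it was requested. A file never requested has stamp $0$ if it was cached initially, and $-1$ otherwise. After each delivery, a cache stores its share of every requested file. It then evicts files of least stamp until $N'$ remain. It may break ties in any way and reports nothing.

At the start of a slot, let $\tau$ be the $N'$-th largest stamp, and let $N'+h$ be the number of files with stamp at least $\tau$. The server can compute $\tau$ and $h$ from past demands.

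\begin{thm}\label{t3}
Let the files and field be large. Suppose that $U$ distinct requested files have stamp below $\tau$, and put $e=\min(K,U+h)$. Under arbitrary private tie-breaking, time $e+T_0(\cL^{(e)})$ suffices for the delivery and the cache update. Under any common tie-breaking order and the same past demands, some demand with the same $U$ requires this much time, provided that any file may be requested.
\end{thm}
\begin{proof}
We maintain the invariant that no cache holds a file of smaller stamp than a file that it lacks. This is true initially. It implies that each cache holds only files of stamp at least $\tau$, and lacks exactly $h$ of those. So each cache lacks at most $e$ requested files. The scheme of Corollary \ref{c1} serves all users and gives every cache its share of all requested files. These files now have the largest stamp, and evicting files of least stamp preserves the invariant.

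Under a common order, all caches lack the same $h$ files of stamp at least $\tau$. Let the last $e$ users request the $U$ older files and $e-U$ of these $h$ files. Let the other users request distinct cached files. Section \ref{conv}.B gives the lower bound.
\end{proof}

The theorem compares worst cases. For a particular demand, a common order can still be faster.

\section{Optimal Error Correcting Delivery Scheme}\label{err}
A cache may also hold wrong data without knowing it, such as an outdated version of a file.

\begin{thm}\label{t4}
Suppose that, instead of losing data, cache $\lambda$ has errors in at most $e_\lambda$ files and $b_\lambda F$ further symbols, at unknown locations. Suppose also that each receiver gets at most $\delta F$ broadcast symbols in error. Theorems \ref{t1} and \ref{t2} hold under their respective assumptions, with budgets $\min(2e_\lambda,K)$ and $2b_\lambda$, and with $2\delta$ added to the time.
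\end{thm}
\begin{proof}
We use the distance argument of \cite{dsc,kimno}. Two libraries can lead to the same erroneous content of cache $\lambda$ exactly when their difference on its share is covered by $2e_\lambda$ files and $2B_\lambda$ symbols. This is also the condition for them to look alike after a loss with doubled budgets. So, on an error-free link, the two problems have the same valid encoders.

With link errors, broadcasts that must be distinguished have to be at distance more than $2\lfloor\delta F\rfloor$. Appending $2\lfloor\delta F\rfloor$ Reed--Solomon parities achieves this. Conversely, deleting that many symbols from a valid broadcast leaves one that is valid on an error-free link. Both operations preserve linearity.
\end{proof}

\section{Examples}\label{ex}
\noindent\textit{Example 1: A tie.} In the example of \cite[Section VII]{pr}, three dedicated caches keep one fifth of each of $A,B,C,D,E$. After the demands $(A,B,C)$ and $(A,B,F)$, each cache must evict $D$ or $E$. Let them choose privately, and let the next demand be $(A,D,E)$. Here $U=0$ and $h=1$, so the delivery takes $1+\frac45+\frac{16}{25}=\frac{61}{25}$. Either common order also needs $\frac{61}{25}$. Sending both doubtful files uncoded would take $\frac{70}{25}$.

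\medskip
\noindent\textit{Example 2: A small code.} Let $K=\Lambda=3$ with one user per cache, and let $t=1$, $e=1$ and $b=0$. Then $T^*=2$, which is six subfiles. For $t=1$, the checks of our code say that two files agree where their hyperplanes meet and that each file satisfies a check of its own. A binary scheme of this shape sends
\[
W^1_2\oplus W^2_1,\quad W^1_3\oplus W^3_1,\quad W^2_3\oplus W^3_2,\quad W^u_1\oplus W^u_2\oplus W^u_3\ \ (u=1,2,3).
\]
The first, second and fourth transmissions add up to $W^1_1\oplus W^2_1\oplus W^3_1$. Cache $1$ can therefore restore whichever file it lost, and its user can then decode. The other caches are symmetric.

\medskip
\noindent\textit{Example 3: Shared caches.} Take the decentralized placement with $\cL=(3,1)$ and $q=\frac12$, as in the first shared cache example of \cite{pr}. For equal budgets,
\[
T^*=4-\Big[\frac{4-e}2-b\Big]^+-\Big[\frac{1-e}4-b\Big]^+ .
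\]
This is $\frac74$ without losses and $\frac52$ for one lost file. For $e=0$ it is $\frac74+2b$ up to $b=\frac14$, and then $2+b$ up to $b=2$.

\medskip
\noindent\textit{Example 4: Whole and scattered losses.} Take $1024$ dedicated decentralized caches with $q=\frac12$. Without losses the time is below $1$. If each cache loses its share of two files, which is $F$ symbols, the time is below $3$. If the same number of symbols may be lost anywhere, then $k=9$ is optimal in \eqref{eq:eq}, and the time with repair is $10+\frac{1014}{512}\approx11.98$.

\section{Conclusion}
For the standard placements over large fields, with $N\ge K$ and budgets ordered like the loads, we have determined the cost of unreported losses in delivery with repair. In the worst case, private evictions cost the same as common ones, while scattered losses can make the delivery time unbounded in the number of users. Three questions remain open: the optimum for budgets in arbitrary order, whether nonlinear schemes can gain by omitting repair when $b>0$, and whether the generic coefficients can be replaced by explicit ones over a small field.

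\section*{Appendix}
\subsection{Derivation of the Delivery Time for Equal Budgets}
Put $K'_j=[K_j-e]^+$. Applying \eqref{id} to $\cL^{(e)}$ turns \eqref{eq:main} into
\[
T^*=e+T_0(\cL^{(e)})+\sum_j\min(b,K'_jw_j).
\]
The sequence $K'_jw_j$ is nonincreasing, so the last sum is the minimum over $k$ of $kb+\sum_{j>k}K'_jw_j$. Since
\[
\sum_{j>k}K'_jw_j=\sum_{i>k}\cL^{(e)}_i(\pi_k-\pi_i),
\]
we obtain \eqref{eq:eq}.

\subsection{Proof of Corollary \ref{c1}}
Setting $b=0$ above gives \eqref{eq:files}. For the second claim we average as in \cite{pue}. In an arbitrary uncoded placement, let $x_i$ be the fraction of the library assigned to exactly $i$ caches. Then $\sum_i ix_i\le t=\Lambda M/N$. The lower bound $|H|$ of Section \ref{conv}.B holds for this placement too. Its average over distinct demands and over relabellings of the caches, divided by $F$, is
\[
e+\sum_j\cL^{(e)}_j\sum_ix_i\binom{\Lambda-i}{j}\Big/\binom\Lambda j .
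\]
The sequence $\binom{\Lambda-i}{j}$ is convex and nonincreasing in $i$. So the inner sum is at least $\binom{\Lambda-t}{j}/\binom\Lambda j$, which is the centralized $\pi_j$.

\subsection{Proof of Corollary \ref{c2}}
The sum in \eqref{eq:eq} lies between $(K-e)p^k$ and $(K-e)p^k+p/q$. Writing $k=\log_{1/p}(K-e)+x$ gives
\[
kb+(K-e)p^k=b\log_{1/p}(K-e)+bx+p^x .
\]
The function $bx+p^x$ is bounded below on the real line. For large $K$, some admissible $k$ has $0\le x<1$. This proves the first claim. The second follows from \eqref{eq:files} and $\sum_{j\ge1}p^j=p/q$.

\end{document}
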